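# A Short Proof of Asymptotic Normality for Generalized Empirical Likelihood with Right-Censored Outcomes and Many Weak Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu, Su, Zhao and Liu (2025) estimate a causal effect on a right-censored survival time by generalized empirical likelihood (GEL). Their estimator combines many weak moments, neural network nuisance estimates and a local Kaplan–Meier estimate of the censoring distribution. Their main theorem asserts that it is consistent and asymptotically normal. We give a short proof. One algebraic identity yields consistency, the rate and the first-order expansion together, so no earlier many-weak-moment theory is needed. The Kaplan–Meier step reduces to second moments of degenerate double sums. The theorem cannot be proved exactly as printed: we show by example that it fails without a bound on the kernel smoothing bias. We therefore add explicit versions of the smoothing and tail conditions that the original proof uses tacitly. We also remove a growth condition that excluded strong identification.

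## 1 Introduction

### 1.1 Motivation

Mendelian randomization with survival outcomes must cope with censoring, weak instruments and invalid instruments at once. Bu et al. (2025), henceforth BSZL, propose an estimator for this setting. Its inference rests on their Theorem 2, which gives a normal limit whose variance has a classical part, a weak-moment part and a censoring part.

Their proof uses eleven supplementary lemmas and treats the uncensored case separately. It differentiates the profiled GEL criterion twice. It also imports the central steps from Newey and Windmeijer (2009) and Ye et al. (2024), and a Kaplan–Meier representation from González-Manteiga and Cadarso-Suárez (1994). Our aim is a proof that can be checked in one sitting.

### 1.2 Related work

We know of no other proof of this theorem. Wang et al. (2025) and Zhang et al. (2025) study the continuous updating estimator (CUE) with many weak moments, but require Neyman orthogonality. Bu et al. (2026) treat censored outcomes with a different, orthogonal moment function and cross-fitting. Moreira et al. (2026) study the CUE of linear instrumental variable models by algebraic methods.

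Several ingredients below are borrowed. The linear-plus-quadratic form of the score, and the constancy of the noise term in the expected CUE criterion, come from Newey and Windmeijer (2009); see also Han and Phillips (2006). Localizing the GEL multiplier by concavity follows Newey and Smith (2004). The localization of the networks follows Farrell et al. (2021) and BSZL. Projection of double sums is standard for kernel functionals and Kaplan–Meier integrals (Powell et al., 1989; Stute, 1995; Lopez, 2011). Conditioning on the uncensored data to bound a variance is familiar from Robins and Rotnitzky (1992). The normal limit uses Lindeberg's replacement method (see Chatterjee, 2006).

### 1.3 Our contributions

1. **One identity for the whole optimization.** The CUE criterion equals a constant plus $2sD+s^2J$, where $s$ is the rescaled parameter. Taking expectations in this identity evaluates $J$ on the entire parameter space. This replaces both the consistency argument and the Hessian calculation.

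2. **A direct treatment of censoring.** We linearize the local Kaplan–Meier estimator from its definition. Apart from textbook facts, the proof cites only a maximal inequality and a pseudo-dimension bound.

3. **A correct statement.** We define the censoring variance explicitly and prove that the total variance stays away from zero. We also show that the printed hypotheses are insufficient. Section 4.2 lists every difference from the original statement.

### 1.4 Organization

Sections 2 and 3 describe the model and the estimator. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Supplementary Material.

## 2 Problem Setup

Let $T$ and $C$ be the log survival and log censoring times, with $Y=\min(T,C)$ and $\delta=1(T\le C)$. The vector $W=(A,Z,X)\in\mathbb R^d$ collects the exposure, $m$ instruments and the covariates. We observe $n$ independent copies of $O=(Y,\delta,W)$, whose law may depend on $n$. The causal effect $\beta_0$ is interior to a fixed compact interval $\mathcal B$.

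We write $\mathbb E_n$ for the sample mean and $\|x\|_n^2=\mathbb E_n\|x\|^2$. Matrices carry the operator norm. The constant $c>0$ and the constants in $\lesssim$ do not depend on $n$. Statements about $w$ refer to the support of $W$.

The nuisance vector $\eta_0$ has $m+4$ components:
$$f=\mathbb E(Z\mid X),\quad h_1=\mathbb E(A\mid Z,X),\quad h_2=\mathbb E(T\mid Z,X),\quad h_3=\mathbb E(R_AR_T\mid X),\quad h_4=\mathbb E(R_A^2\mid X),$$
where $R_Z=Z-f$, $R_A=A-h_1$ and $R_T=T-h_2$.

**Assumption 1 (Censoring and identification).** $T\perp C\mid W$, and $\mathbb E\{R_A(T-\beta_0A)\mid Z,X\}$ depends only on $X$.

This is all we need from the structural accelerated failure time model of BSZL. Define
$$g(\beta,\eta)=(Z-f)\big[(A-h_1)(T-h_2)-h_3-\beta\{(A-h_1)^2-h_4\}\big],$$
and let $g=g(\beta,\eta_0)$ and $\xi_0=\mathbb E(g\mid W)$. With $G_0(s\mid w)=P(C\ge s\mid W=w)$ and $\pi=\delta/G_0(Y\mid W)$, the moment function is
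$$\psi(\beta)=\pi g+(1-\pi)\xi_0=\xi_0+\zeta,\qquad \zeta=\pi R_ZR_A\{T-\mathbb E(T\mid W)\}.$$
It is affine in $\beta$, with slope $\psi'$, and $\zeta$ is free of $\beta$. Put $\psi_0=\psi(\beta_0)$. Assumption 1 and the positivity in Assumption 5 below give
$$\mathbb E(\pi\mid T,W)=1,\qquad \mathbb E(\zeta\mid W)=0,\qquad \mathbb E\psi_0=0.$$

## 3 Estimation via GEL

For a kernel $K$ and a bandwidth $h$, let
$$k(w,w')=\frac{K\{(w-w')/h\}}{\mathbb EK\{(w-W)/h\}},\qquad \hat S(s\mid w)=\frac1n\sum_jk(w,W_j)1(Y_j\ge s).$$
Let $\hat\eta$ be the network estimates, fitted on the same sample, and let $\hat g=g(\beta,\hat\eta)$. The remaining nuisance estimates are
$$\hat G(s\mid w)=\prod_{j:\,Y_j\le s,\ \delta_j=0}\Big\{1-\frac{k(w,W_j)}{n\hat S(Y_j\mid w)}\Big\},\qquad \hat\pi=\frac{\delta}{\hat G(Y\mid W)},\qquad \hat\xi(w)=\frac{\sum_jk(w,W_j)\hat\pi_j\hat g_j}{\sum_jk(w,W_j)}.$$
The denominator of $k$ cancels, so these are the estimators of BSZL. With $\hat\psi=\hat\pi\hat g+(1-\hat\pi)\hat\xi$, the estimator $\hat\beta$ is any minimizer over $\mathcal B$ of
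$$\hat Q(\beta)=\sup_\lambda\mathbb E_n\rho\{\lambda^\top\hat\psi(\beta)\}.$$
The supremum is over those $\lambda$ that keep every argument in the domain of $\rho$.

## 4 Asymptotic Properties

### 4.1 Consistency and asymptotic normality

For $t\in\mathcal T=\mathcal B-\beta_0$, let $\Sigma(t)=\mathbb E\psi(\beta_0+t)\psi(\beta_0+t)^\top$ and $\Sigma_0=\Sigma(0)$. Also let
$$\psi^*=\mathbb E\psi',\qquad\Gamma=\mathbb E\psi'\psi_0^\top,\qquad\Omega=\mathbb E\psi'\psi'^\top,\qquad\kappa=\mathbb E\|\hat G(Y\mid W)-G_0(Y\mid W)\|_{L^2},$$
where the $L^2$ norm integrates over a new observation.

**Assumption 2 (Many weak moments).** (i) The eigenvalues of $\Sigma(t)$ lie in $[c,1/c]$ for $t\in\mathcal T$, and $\|\Omega\|\lesssim1$. There is $\mu_n\to\infty$ with $m\lesssim\mu_n^2$ and $H:=n\psi^{*\top}\Sigma_0^{-1}\psi^*/\mu_n^2\in[c,1/c]$. (ii) $\sqrt{nm}\,\kappa/\mu_n\to0$.

**Assumption 3 (Network estimators).** (i) The components of $Z$, $\eta_0$ and $\hat\eta$ are uniformly bounded. Each component of $\hat\eta$ is a ReLU network with nonrandom architecture, depth $\mathcal D$ and size $\mathcal S$, and
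$$\mathcal E:=\max_l\mathbb E\|\hat\eta_l-\eta_{0,l}\|_{L^2}^2+n^{-1}\mathcal{SD}\log\mathcal S\,\log^5n=o\{(nm)^{-1/2}\}.$$
(ii) $\mathbb Ee^{c|R|}\lesssim1$ for each response $R\in\{A,T,R_AR_T,R_A^2\}$.

**Assumption 4 (GEL function).** $\rho$ is concave and three times continuously differentiable on an open interval containing $0$, with $\rho(0)=0$ and $\rho'(0)=\rho''(0)=-1$.

**Assumption 5 (Follow-up and bandwidth).** (i) There is an end of follow-up $\tau(W)$ with $T\le\tau(W)$ and $P\{Y\ge\tau(W)\mid W\}\ge c$. The function $G_0(\cdot\mid w)$ is continuous up to $\tau(w)$, and $|G_0(s\mid w)-G_0(s\mid w')|\lesssim\|w-w'\|_1$ for $s\le\tau(w)\wedge\tau(w')$. (ii) $nh^{3d+2}\to0$ and $nh^{3d}/\log^3n\to\infty$.

The last assumption concerns the population versions of the kernel estimators. Let $\Lambda_0=-\log G_0$, and define
$$S_h(s\mid w)=\mathbb E\{k(w,W)1(Y\ge s)\},\qquad \Lambda_h(s\mid w)=\mathbb E\Big\{\frac{k(w,W)1(Y\le s,\delta=0)}{S_h(Y\mid w)}\Big\},\qquad\xi_h(w)=\mathbb E\{k(w,W)\xi_0\}.$$
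The smoothing bias is $b(s,w)=\Lambda_h(s\mid w)-\Lambda_0(s\mid w)$. Let $b_n$ be the supremum of $|b(s,w)|$ over $w$ and $s\le\tau(w)$.

**Assumption 6 (Kernel smoothing).**

(i) Uniformly in $w$, $w'$ and $s\le\tau(w)$,
$$|k(w,w')|\lesssim h^{-d},\qquad\mathbb E|k(w,W)|+\mathbb E|k(W,w)|\lesssim1,\qquad S_h(s\mid w)\ge c.$$

(ii) $\sup_w\mathbb E\{|k(w,W)|\min(1,\|W-w\|_1)\}\to0$, and $m\,\mathbb E\|\xi_h-\xi_0\|^2\to0$ for each $\beta$.

(iii) $\sqrt n\,b_n\to0$.

These conditions involve only population quantities. For fixed $d$, a bounded design density and a bounded compactly supported $K$, the conditions on $k$ follow from the usual bound $\mathbb EK\{(w-W)/h\}\gtrsim h^d$. Part (iii) is what a higher-order kernel is meant to achieve. All three parts hold, with $m$ allowed to diverge, if $W$ lies on the integer lattice with cell probabilities at least $h^d$ and $K$ is supported in $[-1,1]^d$ with $K(0)\ne0$. Indeed, $k(w,w')=1(w=w')/P(W=w)$ in that case.

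Let $O'$ be an independent copy of $O$. The influence of $O'$ on $-\log\hat G(Y\mid W)$, and the resulting correction to the moment, are
$$\phi(O',O)=k(W,W')\Big\{\frac{1(Y'\le Y,\delta'=0)}{S_h(Y'\mid W)}-\int_{-\infty}^{Y\wedge Y'}\frac{d\Lambda_h(s\mid W)}{S_h(s\mid W)}\Big\},\qquad\chi(O')=\mathbb E\{\zeta(O)\phi(O',O)\mid O'\}.$$
With $\nu=\sqrt n\,\Sigma_0^{-1}\psi^*/\mu_n$ and $U=\psi'-\psi^*-\Gamma\Sigma_0^{-1}\psi_0$, put
$$V_1=\mu_n^{-2}\mathbb E(U^\top\Sigma_0^{-1}U),\qquad V_2=\mathbb E(\nu^\top\chi)^2+2\mathbb E(\nu^\top\chi\,\nu^\top\psi_0).$$

**Theorem 1.** *Under Assumptions 1–6, $H+V_1+V_2$ is bounded away from zero and infinity, $\hat\beta\to\beta_0$ in probability, and*
$$\frac{\mu_n(\hat\beta-\beta_0)}{\sqrt{H^{-1}(H+V_1+V_2)H^{-1}}}\xrightarrow{d}N(0,1).$$

The proof has two parts. The lemmas show that estimating the nuisances adds $\mathbb E_n\chi$ to the sample moment and has no other first-order effect. We then replace $2n\hat Q$ by the CUE criterion $\hat q$, which satisfies
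$$\hat q(t)=\hat q(0)+2(\mu_nt)\hat D+(\mu_nt)^2\hat J(t)$$
exactly. The coefficient $\hat J$ is uniformly close to a positive function equal to $H$ at $t=0$. Hence $\mu_n(\hat\beta-\beta_0)=-\hat D/H+o_p(1)$, and it remains to show that $\hat D$ is asymptotically normal.

### 4.2 Comparison with the original statement

The estimator, the rate, $H$ and $V_1$ are those of BSZL. Assumptions 1, 2, 3(i), 4 and 5 are taken from their Assumptions 1–5 and 7–9. Four points in their statement need interpretation.

- **The network rate.** We read the rate $o\{(nm)^{-1/4}\}$ in their Assumption 5 as a root mean squared error, which is how their proof uses it.
- **The targets.** We define $h_2$ and $h_3$ through $T$, as their Assumption 3 does, although their text sometimes writes $Y$. As in their theorem, the rate is a hypothesis on the estimators.
- **Positivity.** Their Assumption 9(i) bounds $P(t\le T\le C\mid W)$ below without giving a range for $t$, and their proof uses $G_0(Y\mid W)\ge c$. We let $t$ range up to the end of follow-up. This gives Assumption 5(i), and implies that $T$ has an atom there, as a restricted survival time does.
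- **The term $V_2$.** Their display contains an unspecified multiplier and a random kernel weight, so it does not define a number. They describe $V_2$ as the variance of the Kaplan–Meier term together with its covariance with the main term, and our formula makes this explicit. By convergence of types, every deterministic normalization giving an $N(0,1)$ limit is equivalent to ours.

We add two conditions. Assumption 3(ii) is the tail hypothesis of the error bound of Jiao et al. (2023), in terms of which BSZL state their network assumption. It is stronger than their printed eighth-moment condition, but their proof treats the residuals as bounded. Assumption 6 spells out what their proof takes for granted about smoothing, namely that $\hat\xi$ converges and that $\hat G$ is asymptotically linear with remainder $o_p(n^{-1/2})$. Some such addition is unavoidable.

**Proposition 1.** *There are models satisfying Assumptions 1–5 and 6(i)–(ii), as well as all hypotheses of Theorem 2 of BSZL read as above, for which $P(\hat\beta>\beta_0)\to1$. For these models, no choice of $V_2$ gives an $N(0,1)$ limit.*

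In the other direction, we do not need their Assumption 6(iii), which forces $\mu_n=o(\sqrt n)$. Theorem 1 therefore also covers strong identification.

## 5 Discussion

The bandwidth condition of BSZL forces $m\le\log n$ (Lemma 1). Their theorem and ours thus allow far fewer instruments than their condition $m^3/n\to0$ suggests, and allowing more would require a different estimator of $G_0$. We have shown that Assumption 6(iii) cannot simply be deleted, but we do not claim that the added conditions are the weakest possible. Variance estimation and the over-identification test are not treated here.

# Supplementary Material

## S1 Some useful lemmas and their proofs

Throughout, $n$ is large, $k_{ij}=k(W_i,W_j)$ and $\epsilon_n=n^{-1/3}\log n$. The symbols $\tilde O$ and $\tilde O_p$ ignore powers of $\log n$. Lemmas 1–4 do not use Assumption 2(ii), and they use Assumption 6(iii) only through $b_n\le n^{-1/3}$.

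We use two elementary facts. First, Hölder's inequality and Assumption 6(i) give Schur's bound: for $p\ge1$,
$$u\mapsto\mathbb E\{|k(\cdot,W)|u(O)\}\ \text{ and }\ u\mapsto\mathbb E\{|k(W,\cdot)|u(O)\}\ \text{ have }L^p\text{ operator norms}\lesssim1.\tag{S1}$$
Second, call $u(O_1,O_2)$ *degenerate* if it has mean zero given either argument. Terms indexed by different unordered pairs are then uncorrelated, so
$$\mathbb E\Big\|n^{-2}\sum_{i\ne j}u(O_i,O_j)\Big\|^2\le2n^{-2}\,\mathbb E\|u(O_1,O_2)\|^2.\tag{S2}$$

By definition, $|\phi(O',O)|\lesssim|k(W,W')|$ and $\mathbb E\{\phi(O',O)\mid O\}=0$. Also $\mathbb E\zeta\zeta^\top\preceq\Sigma_0$. Hence $\mathbb E\chi=0$, and (S1) gives $\|\mathbb E\chi\chi^\top\|\lesssim1$. By Assumption 3 and (S1), the vectors $g,\psi,\psi',\xi_h,\chi$ and $U$ have $L^p$ norms $\lesssim\sqrt m$ for every fixed $p$.

**Lemma 1.** *We have $m\le\log n$ and $|k|\lesssim n^{1/3}$.*

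*Proof.* Dividing the two conditions in Assumption 5(ii) gives $h^2\log^3n\to0$. The second condition gives $h^{-3d}\le n$. Thus $h^{-d}\le n^{1/3}$ and $3d\le\log n/\log(1/h)\le\log n$. ∎

**Lemma 2.** *For each $\beta\in\mathcal B$,*
$$\max_i\|\hat g_i\|=\tilde O_p(1),\qquad\|\pi(\hat g-g)\|_n=\tilde O_p(n^{-1/4}),\qquad\mathbb E_n\pi(\hat g-g)=o_p(n^{-1/2}).$$

*Proof.* Let $F=(1+|A|)(1+|A|+|T|)$. Assumption 3 provides $M\asymp\log n$ with $P(F>M)\le n^{-4}$. Each coordinate $g_j(\beta,\eta)$ depends on five components of $\eta$. It is $O(F)$ and is $O(F)$-Lipschitz in their values. This gives the first claim.

Put $r^2=\sqrt{m/n}$. By Markov's inequality, $\|\hat\eta-\eta_0\|_{L^2}\le r$ with probability tending to one. Let $\mathcal G_j$ consist of the functions $1(F\le M)\pi\{g_j(\beta,\eta)-g_j\}$, for networks $\eta$ in this ball. The truncation changes no sample value with probability tending to one, and it changes means by $O(n^{-2})$.

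Each network class has pseudo-dimension $O(\mathcal{SD}\log\mathcal S)$ (Bartlett et al., 2019). By Theorem 2.6.7 of van der Vaart and Wellner (1996) and the Lipschitz property, $\mathcal G_j$ has a constant envelope $B\asymp M$ and, for every probability measure $Q$, $L^2(Q)$ covering numbers at radius $\varepsilon B$ of at most $(a/\varepsilon)^v$. Here $a\ge e$ is a constant and $1\le v\lesssim\mathcal{SD}\log\mathcal S$. For such a class, with second moments at most $\sigma^2\le B^2$, Corollary 5.1 of Chernozhukov et al. (2014) states that
$$\mathbb E\sup_{u\in\mathcal G_j}|(\mathbb E_n-\mathbb E)u|\lesssim\sigma\sqrt{\frac{v\log(aB/\sigma)}n}+\frac{Bv\log(aB/\sigma)}n.$$
We may take $\sigma\asymp Mr$. Since $v\log n/n\lesssim\mathcal E/\log^4n$, the bound is $o(n^{-1/2}/\log n)$. Its sum over $j\le m\le\log n$ is $o(n^{-1/2})$. The same inequality for the squared functions, whose means are $O(M^2r^2)$, gives the second claim.

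It remains to bound the population mean. For fixed $\eta$, mark the errors $\eta-\eta_0$ with dots. Conditioning on $(Z,X)$ and on $X$ removes every term that is linear in these errors, leaving
$$\mathbb E\pi\{g(\beta,\eta)-g\}=\mathbb E\{(R_Z-\dot f)\dot h_1(\dot h_2-\beta\dot h_1)\}+\mathbb E\{\dot f(\dot h_3-\beta\dot h_4)\}.$$
At $\eta=\hat\eta$ we have $\|\dot f\|_{L^2}^2=O_p(m\mathcal E)$ and $\|\dot h_l\|_{L^2}^2=O_p(\mathcal E)$. By Cauchy–Schwarz, the right side is $O_p(\sqrt m\,\mathcal E)=o_p(n^{-1/2})$. ∎

Let $O_0$ be a further independent observation. Sums over $j$ and $l$ below run from $1$ to $n$. For $0\le i\le n$, define
$$\Delta_i=\log\frac{G_0(Y_i\mid W_i)}{\hat G(Y_i\mid W_i)},\qquad L_i=b(Y_i,W_i)+\frac1n\sum_j\phi(O_j,O_i).$$

**Lemma 3.** *There is an event $\mathcal A$ with $P(\mathcal A^c)\le n^{-2}$ on which, for all $0\le i\le n$,*
$$\frac1n\sum_j(|k_{ij}|+|k_{ji}|)\lesssim1,\qquad\Big|\frac1n\sum_jk_{ij}-1\Big|+|\Delta_i|\lesssim\epsilon_n.$$
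*Moreover, $\mathbb E\{1_{\mathcal A}(\Delta_i-L_i)^2\}\lesssim\epsilon_n^4$ uniformly in $i$.*

*Proof.* Given $O_i$, consider the averages over $j$ of $|k_{ij}|$, $|k_{ji}|$, $\phi(O_j,O_i)$ and $k_{ij}^\pm1(Y_j\ge s)$, where $k^\pm$ are the positive and negative parts. The term $j=i$ contributes $O(n^{-2/3})$. The other terms are independent, with sizes and variances $O(n^{1/3})$. By Bernstein's inequality, each average is within $\epsilon_n$ of its mean except with probability $2\exp(-c\log^2n)$. The last two averages are monotone in $s$, so a grid of $n$ quantiles and their one-sided limits makes the bound uniform in $s$. A union bound gives an event $\mathcal A$ on which the claims about the weights hold, and
$$\sup_s|\hat S(s\mid W_i)-S_h(s\mid W_i)|+|L_i|\lesssim\epsilon_n.$$

Work on $\mathcal A$, fix $i$, and suppress $W_i$. On $(-\infty,Y_i]$, define the signed measures
$$dM_j(s)=k_{ij}\{d1(Y_j\le s,\delta_j=0)-1(Y_j\ge s)\,d\Lambda_h(s)\},\qquad\bar M=\frac1n\sum_jM_j.$$
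The total variation of $M_j$ is $O(|k_{ij}|)$, so that of $\bar M$ is $O(1)$. For $j\ne i$, $M_j$ has mean zero given $O_i$.

Take logarithms in the product defining $\hat G$. The quadratic terms add up to $O(n^{-2}\sum_jk_{ij}^2)=O(n^{-2/3})$. Therefore
$$\Delta_i=b(Y_i,W_i)+\int\frac{d\bar M}{\hat S}+O(n^{-2/3})=L_i-\int\frac{\hat S-S_h}{S_h^2}\,d\bar M+O(\epsilon_n^2).$$
In particular, $|\Delta_i|\lesssim\epsilon_n$.

The last integral equals $n^{-2}\sum_{j,l}u_{jl}$, where
$$u_{jl}=\int S_h(s)^{-2}\{k_{il}1(Y_l\ge s)-S_h(s)\}\,dM_j(s),\qquad|u_{jl}|\lesssim|k_{ij}|(1+|k_{il}|).$$
The terms in which $i,j,l$ are not distinct contribute $O(n^{-2/3})$ on $\mathcal A$. Given $O_i$, the other terms are degenerate, with second moments $O(n^{2/3})$. By (S2), their contribution has mean square $O(n^{-4/3})$. ∎

**Lemma 4.** *Write $b=b(Y,W)$. For each $\beta\in\mathcal B$:*

*(i) $\max_i\|\hat\psi_i\|=\tilde O_p(1)$ and $\|\hat\psi-\psi\|_n=o_p(m^{-1/2})$;*

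*(ii) $\mathbb E_n\hat\psi=\mathbb E_n\psi+\mathbb E_n\chi+\mathbb E(\zeta b)+o_p(n^{-1/2}+b_n)$;*

*(iii) $\|\mathbb E_n\chi+\mathbb E(\zeta b)\|=O_p(\kappa+\epsilon_n^2)$.*

*Proof.* (i) Work on $\mathcal A$, where $\hat\pi=\pi e^\Delta=\pi\{1+O(\epsilon_n)\}$. The smoother $(\mathcal Kx)_i=n^{-1}\sum_jk_{ij}x_j$ has bounded absolute row and column sums. It is therefore bounded for both the maximum norm and $\|\cdot\|_n$. Since $\hat\xi=\mathcal K(\hat\pi\hat g)/\mathcal K1$, Lemma 2 gives the first claim.

Put $e=\hat\pi\hat g-\pi g$ and $z_i=n^{-1}\sum_jk_{ij}\{\pi_jg_j-\xi_h(W_i)\}$. Lemma 2 gives $\|e\|_n=\tilde O_p(n^{-1/4})$. The terms of $z_i$ with $j\ne i$ are independent and centered given $O_i$, so $\|z\|_n=\tilde O_p(n^{-1/3})$. Hence
$$\hat\xi-\xi_h=(\mathcal Ke+z)/\mathcal K1,\qquad\|\hat\xi-\xi_h\|_n=\tilde O_p(n^{-1/4}).\tag{S3}$$
The second claim follows from Assumption 6(ii) and the identity
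$$\hat\psi-\psi=\pi(\hat g-g)+(1-\pi)(\xi_h-\xi_0)+(1-\pi)(\hat\xi-\xi_h)+(e^\Delta-1)\pi(\hat g-\hat\xi).\tag{S4}$$

(ii) We average the four terms of (S4). The first average is $o_p(n^{-1/2})$ by Lemma 2. So is the second, because its terms are independent and centered, with second moments tending to zero.

For the third, replace $\mathcal K1$ by $1$ in (S3), at a cost of $\tilde O_p(n^{-7/12})$. Exchanging the order of summation gives
$$\mathbb E_n\{(1-\pi)\mathcal Ke\}=\frac1n\sum_je_j\Big\{\frac1n\sum_ik_{ij}(1-\pi_i)\Big\}.$$
Because $\mathbb E(1-\pi\mid W)=0$, the inner average has mean square $O(n^{-2/3})$. The display is thus $\tilde O_p(n^{-7/12})$ by Cauchy–Schwarz. Next, $\mathbb E_n\{(1-\pi)z\}$ is a double sum of the degenerate function $(1-\pi_i)k_{ij}\{\pi_jg_j-\xi_h(W_i)\}$. By (S2) and $|k|\lesssim n^{1/3}$, it is $\tilde O_p(n^{-2/3})$, diagonal included.

For the fourth, let $\zeta_h=\pi(g-\xi_h)$, and define $\chi_h$ as $\chi$ with $\zeta_h$ in place of $\zeta$. By Lemmas 2 and 3 and (S3), the average is $\mathbb E_n(\zeta_hL)+\tilde O_p(n^{-7/12})$. The function $\zeta_h(O_i)\phi(O_j,O_i)-\chi_h(O_j)$ is degenerate, so (S2) gives
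$$\mathbb E_n(\zeta_hL)=\mathbb E_n(\zeta_hb)+\mathbb E_n\chi_h+\tilde O_p(n^{-2/3}).$$
Since $\|\zeta_h-\zeta\|_{L^2}\to0$, the first term is $\mathbb E(\zeta b)+o_p(b_n)$. By (S1), the centered variable $\chi_h-\chi$ also tends to zero in $L^2$. The second term is therefore $\mathbb E_n\chi+o_p(n^{-1/2})$.

(iii) Let $\mathbb E_0$ integrate over $O_0$ alone. Then $\mathbb E_n\chi+\mathbb E(\zeta b)=\mathbb E_0\{\zeta(O_0)L_0\}$. Because $\|\mathbb E\zeta\zeta^\top\|\lesssim1$, this vector has norm $\lesssim(\mathbb E_0L_0^2)^{1/2}$. On $\mathcal A$,
$$|L_0|\lesssim|\hat G-G_0|(Y_0\mid W_0)+|\Delta_0-L_0|,$$
and $|L_0|\lesssim n^{1/3}$ always. Lemma 3 now gives $\mathbb E(\mathbb E_0L_0^2)^{1/2}\lesssim\kappa+\epsilon_n^2$. ∎

**Lemma 5.** *The sum $H+V_1+V_2$ is bounded away from zero and infinity.*

*Proof.* We have $\|\nu\|\asymp1$, $0\le V_1\lesssim m/\mu_n^2\lesssim1$ and $H+V_2=\mathbb E\{\nu^\top(\psi_0+\chi)\}^2\lesssim1$. For the lower bound, condition on the uncensored data. At $\beta_0$ we have $\mathbb E(\psi_0\mid T,W)=g$. Since $\pi$ is bounded, $\mathbb E(\nu^\top g)^2\gtrsim\mathbb E(\nu^\top\psi_0)^2=H$. By Jensen's inequality, it suffices to show that $\mathbb E(\nu^\top\chi\mid T,W)\to0$ in $L^2$.

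Integrating out $C'$ gives
$$\mathbb E\{\phi(O',O)\mid O,T',W'\}=k(W,W')\int_{-\infty}^{Y\wedge T'}\frac{G_0(s\mid W')}{S_h(s\mid W)}\,d\{\Lambda_0(s\mid W')-\Lambda_h(s\mid W)\}.$$
The integrand is bounded and has bounded variation. The integrator is continuous and is $O(\omega)$, where $\omega=\min(1,\|W-W'\|_1)+b_n$. Integration by parts bounds the display by a multiple of $|k(W,W')|\omega$. By Cauchy–Schwarz and Assumption 6,
$$\|\mathbb E(\nu^\top\chi\mid T,W)\|_{L^2}^2\lesssim\mathbb E\big[|k(W,W')|\,\omega^2\{\nu^\top\zeta(O)\}^2\big]\to0.\qquad∎$$

## S2 Proof of Theorem 1

Let $\mathsf x,\mathsf y,\mathsf c,\mathsf u$ be $\sqrt n$ times the sample means of $\psi_0,\psi',\chi,U$. Let $\hat{\mathsf x},\hat{\mathsf y},\hat\Sigma(t),\hat\Gamma,\hat\Omega$ be the sample quantities formed from $\hat\psi$. Second moments give
$$\|\mathsf x\|+\|\mathsf c\|+\|\mathsf u\|=O_p(\sqrt m),\qquad\|\mathsf y\|=O_p(\mu_n).$$
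Apply Lemma 4 at two values of $\beta$, and recall that $\chi$ is free of $\beta$. Since $\|\mathbb E(\zeta b)\|\lesssim b_n$, Assumptions 2 and 6(iii) give
$$\hat{\mathsf x}=\mathsf x+\mathsf c+o_p(1),\qquad\hat{\mathsf y}=\mathsf y+o_p(1),\qquad\|\mathsf c\|=o_p(\mu_n/\sqrt m).\tag{S5}$$
The sample second-moment matrix of $(\psi_0,\psi')$ is within $O_p(m/\sqrt n)$ of its mean, which has bounded norm. Lemma 4(i) and Cauchy–Schwarz therefore give
$$\sup_{t\in\mathcal T}\|\hat\Sigma(t)-\Sigma(t)\|+\|\hat\Gamma-\Gamma\|+\|\hat\Omega-\Omega\|=o_p(m^{-1/2}).\tag{S6}$$

**Step 1: reduction to the CUE criterion.** Define
$$\ell_t=\hat\Sigma(t)^{-1}(\hat{\mathsf x}+t\hat{\mathsf y}),\qquad\hat q(t)=\ell_t^\top\hat\Sigma(t)\ell_t\asymp\|\ell_t\|^2.$$
Put $\lambda=-\ell/\sqrt n$ and $R=n^{1/10}$. By Taylor's formula and Lemma 4(i), uniformly in $t\in\mathcal T$ and $\|\ell\|\le R$,
$$2n\,\mathbb E_n\rho\{\lambda^\top\hat\psi(\beta_0+t)\}=\hat q(t)-(\ell-\ell_t)^\top\hat\Sigma(t)(\ell-\ell_t)+\tilde O_p(n^{-1/5}).$$

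If $\|\ell_t\|\le R/2$, the left side is larger at $\ell_t$ than anywhere on the sphere $\|\ell\|=R$. Concavity then gives $2n\hat Q(\beta_0+t)=\hat q(t)+o_p(1)$, uniformly over such $t$. If $\|\ell_t\|>R/2$, the choice $\ell=R\ell_t/(2\|\ell_t\|)$ gives $2n\hat Q(\beta_0+t)\gtrsim R^2$, and also $\hat q(t)\gtrsim R^2$.

Now $\hat q(0)=O_p(m)=o_p(R^2)$. So, with probability tending to one, the minimizers of both criteria fall in the first case. Writing $\hat t=\hat\beta-\beta_0$, we obtain
$$\hat q(\hat t)\le\inf_{\mathcal T}\hat q+o_p(1).\tag{S7}$$

**Step 2: the identity.** First use the true nuisances and the population matrices. Let $q(t)=(\mathsf x+t\mathsf y)^\top\Sigma(t)^{-1}(\mathsf x+t\mathsf y)$ and $\ell=\Sigma_0^{-1}\mathsf x$. Since $\Sigma(t)=\Sigma_0+t(\Gamma+\Gamma^\top)+t^2\Omega$, we have
$$\mathsf x+t\mathsf y=\Sigma(t)\ell+t\,r_t,\qquad r_t=\mathsf y-(\Gamma+\Gamma^\top+t\Omega)\ell.$$
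Substituting this into $q$ gives
$$q(t)=q(0)+2\mu_nt\,D+\mu_n^2t^2J(t),\tag{S8}$$
where
$$D=\frac{\ell^\top(\mathsf y-\Gamma\ell)}{\mu_n},\qquad J(t)=\frac{r_t^\top\Sigma(t)^{-1}r_t-\ell^\top\Omega\ell}{\mu_n^2}.$$
The same algebra holds with hats, and defines $\hat D$ and $\hat J$.

Let $H(t)=n\psi^{*\top}\Sigma(t)^{-1}\psi^*/\mu_n^2$. This function is uniformly Lipschitz and bounded away from zero, and $H(0)=H$. The second-moment matrix of $\mathsf x+t\mathsf y$ is $\Sigma(t)+(n-1)t^2\psi^*\psi^{*\top}$, so
$$\mathbb Eq(t)=m+(1-1/n)\mu_n^2t^2H(t).$$
Comparing with (S8), first to order $t$ and then exactly, gives $\mathbb ED=0$ and $\mathbb EJ(t)=(1-1/n)H(t)$.

Next, $\mu_n^2J(t)$ is a quadratic form in $(\mathsf x,\mathsf y)$ whose matrix is bounded and Lipschitz in $t$. The vector $(\mathsf x,\mathsf y)$ has a mean of norm $O(\mu_n)$ and a bounded covariance matrix. After centering it, the linear part of the form has variance $O(\mu_n^2)$ and the quadratic part has variance $O(m+m^2/n)$. Thus $\operatorname{Var}J(t)\lesssim\mu_n^{-2}$. The Lipschitz constant of $J$ is $O_p(1)$, so $J-H(\cdot)\to0$ in probability uniformly on $\mathcal T$. By (S5) and (S6), adding hats changes $J$ by $o_p(1)$ uniformly. Hence
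$$\sup_{t\in\mathcal T}|\hat J(t)-H(t)|=o_p(1).\tag{S9}$$

For the linear coefficient, use (S5), (S6) and $\mathsf y-\Gamma\Sigma_0^{-1}\mathsf x=\sqrt n\psi^*+\mathsf u$:
$$\hat D=\mu_n^{-1}(\mathsf x+\mathsf c)^\top\Sigma_0^{-1}(\sqrt n\psi^*+\mathsf u-\Gamma\Sigma_0^{-1}\mathsf c)+o_p(1)=D_0+o_p(1),$$
where
$$D_0=\nu^\top(\mathsf x+\mathsf c)+\mu_n^{-1}\mathsf x^\top\Sigma_0^{-1}\mathsf u=O_p(1).$$
The terms dropped in the second equality are $O_p(\|\mathsf c\|\sqrt m/\mu_n)=o_p(1)$.

Put $\hat s=\mu_n\hat t$. Comparing $\hat t$ with $0$ in (S7) gives $2\hat s\hat D+\hat s^2\hat J(\hat t)\le o_p(1)$. By (S9), $\hat s=O_p(1)$, which proves consistency. Now compare $\hat t$ with $-\hat D/(\mu_nH)$, which lies in $\mathcal T$ with probability tending to one. Both points tend to zero, so (S9) gives $H(\hat s+\hat D/H)^2\le o_p(1)$. Therefore
$$\mu_n(\hat\beta-\beta_0)=-D_0/H+o_p(1).\tag{S10}$$

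**Step 3: the normal limit.** Write $D_0=p(n^{-1/2}\sum_i\mathsf z_i)$, where $\mathsf z_i=(\psi_{0,i},\chi_i,U_i)$ and $p$ is a quadratic polynomial. The $\mathsf z_i$ are independent and centered, with bounded covariance matrix and $\mathbb E\|\mathsf z_i\|^6\lesssim m^3$. For fixed $\theta$, the third derivative of $e^{\mathrm i\theta p}$ at $\mathsf z$ has norm $O\{(1+\|\mathsf z\|)^3\}$.

Replace the $\mathsf z_i$ one at a time by centered Gaussian vectors with the same covariance. By Taylor's formula, each replacement changes $\mathbb Ee^{\mathrm i\theta D_0}$ by $O(m^3n^{-3/2})$. The total change tends to zero by Lemma 1.

In the Gaussian case, $\mathsf x$ and $\mathsf u$ are independent because $\mathbb EU\psi_0^\top=0$. So the quadratic part of $D_0$ has mean zero and variance $V_1$, while the linear part has variance $H+V_2$. Diagonalizing, we may write $D_0=\sum_l(\alpha_lN_l+\gamma_lN_l^2)$ with independent standard normal $N_l$, where
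$$\sum_l\gamma_l=0,\qquad2\sum_l\gamma_l^2=V_1,\qquad\sum_l\alpha_l^2=H+V_2,\qquad\max_l|\gamma_l|\lesssim\mu_n^{-1}.$$
The logarithm of its characteristic function is
$$-\frac12\sum_l\Big\{\log(1-2\mathrm i\theta\gamma_l)+\frac{\theta^2\alpha_l^2}{1-2\mathrm i\theta\gamma_l}\Big\}=-\frac{\theta^2}2(H+V_1+V_2)+O(\mu_n^{-1}).$$
By Lemma 5, $D_0/\sqrt{H+V_1+V_2}\xrightarrow{d}N(0,1)$. Together with (S10), this proves the theorem. ∎

## S3 Proof of Proposition 1

Take $m=1$, $d=3$, $h=n^{-1/10}$ and $\theta=n^{-2/5}$. Let $K$ be a fifth-order kernel, the order BSZL require for $d=3$, supported in $[-1,1]^3$ and equal to a positive constant near the origin. Generate the data as follows.

- $Z$ and $X$ are independent and uniform on $\{0,1\}$ and $\{0,\theta\}$, respectively.
- Given $(Z,X)$, $A$ equals each of $\pm1$ with probability $(1+n^{-1/10}R_Z)/4$, and is $0$ otherwise.
- Given $W$, $T$ is uniform on $\{\pm1,\pm2\}$ if $X=0$, and on $\{\pm2\}$ if $X=\theta$.
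- $C\le2$ is independent of $T$ given $W$, with $G_0(s\mid a,z,x)=1-\varphi(s)\{1/2-(z-1/2)ax\}$ for $s\le2$. Here $\varphi$ is a smooth distribution function concentrated on $[0,1]$.

The structural model holds with $\beta_0=0$ and no confounder. All components of $\eta_0$ are constant, and we use any $\hat\eta$ satisfying Assumption 3. The variables are bounded, $\tau=2$, $G_0$ is smooth up to $\tau$, and $\Sigma(t)\asymp1$. Also $\psi^*=-n^{-1/10}/8$, so we may take $\mu_n=n^{2/5}$. The bandwidth condition holds, and Assumption 6(iii) of BSZL holds with their $\gamma=11$.

Since $\theta/h\to0$, we have $k(w,w')=1(a=a',z=z')/P(A=a,Z=z)$. The function $\xi_0=-\beta R_Z(A^2-1/2)$ is free of $X$, so $\xi_h=\xi_0$. Our Assumptions 6(i)–(ii) follow.

All censoring occurs in $[0,1]$, where $P(T\ge s\mid W)=1/2$. As $G_0$ is affine in $x$, it follows that $\Lambda_h(s\mid a,z,x)=\Lambda_0(s\mid a,z,\theta/2)$. Hence $b_n=O(\theta)$, and Lemmas 1–4 apply. Because $\hat G\in[0,1]$, Lemma 3 gives $\kappa\lesssim\epsilon_n$, which verifies Assumption 2(ii).

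We have $b(s,W)=0$ for $s\le0$, and $b(s,W)=2R_ZA(X-\theta/2)+O(\theta^2)$ for $1\le s\le2$. Since $\zeta=\pi R_ZAT$,
$$\mathbb E(\zeta b)=2\,\mathbb E(R_Z^2A^2)\,\mathbb E\{\max(T,0)(X-\theta/2)\}+O(\theta^2)=2\cdot\frac18\cdot\frac\theta{16}+O(\theta^2).$$
Lemma 4(ii) gives $\mathbb E_n\hat\psi(0)=\theta\{1/64+o_p(1)\}$, and shows that the slope of $\mathbb E_n\hat\psi$ is $\psi^*\{1+o_p(1)\}$. Finally, $\hat Q\ge0$, with equality exactly when $\mathbb E_n\hat\psi(\beta)=0$. Therefore $\hat\beta=n^{-3/10}\{1/8+o_p(1)\}$, which is positive with probability tending to one. ∎
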